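# A Phase Diagram for Backtrack-Downweighted Centrality on Random Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Backtrack-downweighted eigenvector centrality multiplies the weight of a walk by $\theta$ at each immediate reversal. It was designed to avoid localization without ignoring the trees that hang off a network. We determine when it does so on a large, uniformly random, undirected graph with a prescribed bounded and nonconstant degree distribution, for fixed $\theta\in(0,1]$. There is a sharp threshold $\theta_c$. Below it, every entry of the unit centrality vector is at most $(\log n)^C/\sqrt n$, the inverse participation ratio is asymptotic to a constant multiple of $1/n$, and hanging trees have an effect that survives in the limit. Above it, almost all of the mass lies on $(\log n)^C$ nodes, although the graph has no hubs. The threshold is positive if and only if $\Delta<1+\nu^2$, where $\Delta$ is the maximum degree and $\nu$ is the mean excess degree. We give a degree distribution with $0<\theta_c<1$. The case $\theta=1$ is classical eigenvector centrality. The single value $\theta=\theta_c$ is left open.

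## 1 Motivation

### 1.1 Downweighting and Localization

Eigenvector centrality can place nearly all of its mass on a few nodes. Martin, Zhang and Newman [20] traced this to walks that repeatedly return to a hub, and proposed counting only nonbacktracking walks. The price is that trees attached to the network become invisible [21].

Arrigo, Higham and Noferini [4] developed a compromise in which each backtracking step costs a factor $\theta$; see also [11]. They showed that the resulting Katz centrality costs no more to compute than the standard one, and derived its eigenvector limit. They set two aims for the new measure:

**a.** it should not localize;

**b.** it should respond to hanging trees.

Their evidence came from examples and a transport network. They asked for guidance on the choice of $\theta$. The basic question is whether any fixed $\theta>0$ can meet both aims as the network grows.

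### 1.2 When Both Aims Can Be Met

If the degrees are uniformly integrable and the maximum degree diverges, then aim **a** fails for every fixed $\theta>0$, for an elementary reason (Remark 3.3). The question therefore concerns bounded degrees, and we answer it for random graphs with a given degree distribution. Some fixed $\theta>0$ meets both aims exactly when
$$\Delta<1+\nu^2 .$$
More precisely, both aims are met below a threshold $\theta_c$, and above it the centrality collapses onto polylogarithmically many nodes.

For $\theta=1$, the closest earlier work is by Kabashima, Takahashi and Watanabe [17, 18] and by Susca, Vivo and Kühn [22]. They used the nonrigorous cavity and replica methods to predict the law of the leading eigenvector for bounded degrees. Below the threshold we prove that a limiting law exists and satisfies the cavity recursion. Above it, the eigenvector is localized instead.

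Rigorous results on the localization of leading eigenvectors of sparse random graphs, such as [3, 10, 19], rely on unbounded degrees or weights. The mechanism here is a competition between an extended state and rare regions that resemble the $\Delta$-regular tree. A similar competition is familiar from the Anderson model on trees [1, 5, 7]. Rare regular subtrees also appear in the discussion of the normalized spectrum by Dogon and Maor [13]. We know of no earlier proof of the eigenvector transition on these graphs, even for $\theta=1$.

The paper is organized as follows. Section 2 fixes notation, and section 3 states the main result, Theorem 3.1. Section 4 studies walks on the limiting tree and bounds the threshold. Section 5 collects the eigenvalue estimates that we need. Sections 6 and 7 treat the two phases. Section 8 gives examples and section 9 a short discussion. Standard random graph estimates are proved in the appendix.

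## 2 Background and Notation

Fix $\Delta\ge3$ and $\theta\in(0,1]$, and put $q=\Delta-1$ and $\mu=1-\theta$. Let $G$ be a simple undirected graph with adjacency matrix $A$ and degrees $d_v\le\Delta$. A walk $v_0,\dots,v_j$ has weight $\theta^m$, where $m$ is the number of indices with $v_i=v_{i+2}$. Let $Q_j$ be the matrix of total weights of walks of length $j$. We write $1/\rho(G)$ for the radius of convergence of $\Psi(\alpha)=\sum_j\alpha^jQ_j$. Clearly $\rho(G)\le\Delta$, and $\rho(H)\le\rho(G)$ for every subgraph $H$.

Set
$$a_\lambda(d)=\lambda+\frac{\mu(d-\mu)}{\lambda},\qquad L(\lambda)=\operatorname{diag}(a_\lambda(d_v))-A .$$
By [4, Theorem 4.1], whose undirected case goes back to Bartholdi [6],
$$\Psi(1/\lambda)\,L(\lambda)=(\lambda-\mu^2/\lambda)I\qquad\text{for }\lambda>\rho(G).$$
Since $q-\mu(\Delta-\mu)=\theta(q-1+\theta)$, we have
$$0<\frac{\theta(q-1+\theta)}{q}\le\frac{\partial a_\lambda(d)}{\partial\lambda}\le2\qquad(\lambda\ge\sqrt q,\ 0\le d\le\Delta).\tag{1}$$

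For $\lambda>\max(\rho,1)$, the matrix $L(\lambda)$ is invertible, and hence positive definite by continuity from $\lambda=\infty$. If $\rho>1$, Pringsheim's theorem shows that $L(\rho)$ is singular. Together with (1), this gives
$$L(\lambda)\succeq0\iff\lambda\ge\rho(G)\qquad(\lambda\ge\sqrt q).\tag{2}$$

The *backtrack-downweighted eigenvector centrality* of [4] is a vector $x\ge0$ with $L(\rho)x=0$ and $\|x\|_2=1$. As in [4], we measure localization by the *inverse participation ratio* $S(x)=\sum_vx_v^4\in[1/n,1]$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\theta$ and on the degree distribution, but not on $n$. Put
$$b=4\Delta,\qquad M(\lambda)=I-L(\lambda)/b .$$
For $\lambda\in[\sqrt q,\Delta]$ we have $0<a_\lambda(d)\le2\Delta$. So $M(\lambda)$ is positive semidefinite and entrywise nonnegative, with diagonal entries at least $1/2$ and row sums at most $2$. In the same range,
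$$\frac1{a_\lambda(1)}-\frac\mu\lambda=\frac{\theta(1-\mu^2/\lambda^2)}{a_\lambda(1)}\ge c.\tag{3}$$

**The random graph.** Let $p=(p_1,\dots,p_\Delta)$ be a probability vector with $0<p_\Delta<1$, and put
$$\hat p_d=\frac{dp_d}{\sum_jjp_j},\qquad \nu=\sum_d(d-1)\hat p_d<q .$$
From now on, $G$ is uniform among the simple graphs on $\{1,\dots,n\}$ with exactly $n_d$ nodes of degree $d$. Here $\sum_dn_d=n$, the total degree is even, $n_d=np_d+O(n^{3/4})$, and $n_d=0$ when $p_d=0$. We write $\rho=\rho(G)$, and "whp" means with probability tending to one.

The local limit of $G$ is the Galton–Watson tree $T$ in which the root $o$ has degree distribution $p$ and every other node has degree distribution $\hat p$. It satisfies the mass transport principle [2]: for nonnegative, isomorphism-invariant $F$,
$$\mathbb E\sum_vF(T,o,v)=\mathbb E\sum_vF(T,v,o).$$

The *ball* of radius $r$ about a node consists of the nodes within distance $r$, their degrees, and the edges incident to nodes at distance less than $r$. Throughout,
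$$\ell=\log\log n,\qquad k=\Big\lfloor\frac{\log n}{400\log\Delta}\Big\rfloor .$$

We may generate $G$ by assigning the degrees at random, pairing half-edges uniformly, and conditioning on simplicity. Simplicity has probability bounded away from zero [8], so whp statements may be proved for the pairing. While at most $n^{1/10}$ pairs have been revealed, the following holds.

**(R0)** The next partner revealed lies at an unseen node of degree $d$ with probability $\hat p_d(1+O(n^{-1/4}))$. It equals any specified half-edge with probability at most $2/n$.

**Lemma 2.1.**

**(R1)** *If $F_n(v)$ depends only on the ball of radius $k+1$ about $v$, and $|F_n|\le n^{1/100}$, then whp $|n^{-1}\sum_vF_n(v)-\mathbb EF_n(o)|\le n^{-1/30}$.*

**(R2)** *For each $\varepsilon>0$ there is $\beta>0$ such that whp every set of $s\le\beta n$ nodes spans at most $(1+\varepsilon)s$ edges.*

**(R3)** *Let $\nu>1$. For each $\varepsilon>0$ there is $\beta>0$ such that whp all components but the largest have at most $\varepsilon n$ nodes, and every partition of the largest into two parts of size at least $\varepsilon n$ cuts at least $\beta n$ edges.*

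**(R4)** *Whp every node is within distance $C\ell$ of a node of degree less than $\Delta$.*

*Proof.* See Appendix A. ∎

## 3 The Phase Diagram

Let $\mathcal H$ be the Hilbert space of square-integrable, isomorphism-invariant functions of $(T,o)$. We write $f(v)$ for $f(T,v)$. By mass transport, the operator $(\mathcal Af)(o)=\sum_{v\sim o}f(v)$ is self-adjoint, with norm at most $\Delta$. Put $\mathcal L(\lambda)=a_\lambda(d_o)-\mathcal A$ and $\mathcal M(\lambda)=I-\mathcal L(\lambda)/b$.

The larger root of $a_\lambda(\Delta)=2\sqrt q$ is
$$\lambda_0=\sqrt q+\sqrt{\theta(q-1+\theta)}\le\Delta .$$
The function $t(\theta)=(1-\theta)/\lambda_0$ decreases strictly from $1/\sqrt q$ to $0$ on $[0,1]$, and
$$a_{\lambda_0}(d)=2\sqrt q-t(\theta)(\Delta-d)\ \ge\ \sqrt q+\frac{d-1}{\sqrt q}.\tag{4}$$
Hence the operator $\mathcal L(\lambda_0)$ increases with $\theta$. We define
$$\theta_c=\min\big\{\theta\in[0,1]:\ 2\sqrt q-t(\theta)(\Delta-d_o)-\mathcal A\succeq0\big\},$$
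with $\theta_c=\infty$ if the set is empty. This number depends only on $p$. We also put
$$\lambda_*=\min\{\lambda\ge\lambda_0:\mathcal L(\lambda)\succeq0\}\le\Delta .$$
Then $\theta<\theta_c$ if and only if $\lambda_*>\lambda_0$. Moreover,
$$\theta>\theta_c\ \Longrightarrow\ \mathcal L(\lambda_0)\succeq\big(t(\theta_c)-t(\theta)\big)\,1_{\{d_o<\Delta\}} .\tag{5}$$

**Theorem 3.1.** *Let $G$ be the random graph of section 2, and fix $\theta\in(0,1]$.*

**(i)** *Suppose $\theta<\theta_c$. Then whp $x$ is unique and $\|x\|_\infty\le(\log n)^C/\sqrt n$. There is a nonzero $Y\ge0$ in $\mathcal H$, with $\mathcal L(\lambda_*)Y=0$, such that the empirical distribution of the numbers $\sqrt n\,x_v$ converges weakly in probability to the law of $Y/(\mathbb EY^2)^{1/2}$. Moreover,*
$$nS(x)\longrightarrow\frac{\mathbb EY^4}{(\mathbb EY^2)^2}\quad\text{in probability,}$$
*and this limit is bounded by a constant that depends only on $p$.*

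**(ii)** *Suppose $\theta>\theta_c$. Then whp, for every choice of $x$, some set of at most $(\log n)^C$ nodes carries $1-o(1)$ of $\sum_vx_v^2$. In particular, $S(x)\ge\frac12(\log n)^{-C}$.*

**(iii)** *We have $\theta_c>0$ if and only if $\Delta<1+\nu^2$.*

The last assertion of (i) shows that the transition is abrupt: the limit of $nS(x)$ stays bounded as $\theta$ increases to $\theta_c$. Part (iii) is a consequence of the following explicit bounds.

**Theorem 3.2.**

**(a)** *Suppose $\sigma=\nu-\sqrt q>0$. If $\theta\in(0,1]$ and $\theta(q-1-2\sigma)<\sigma^2$, then $\theta<\theta_c$.*

**(b)** *If $\theta\in[0,1]$ and*
$$\sum_d\frac{(d-1)\hat p_d}{\sqrt q+(\Delta-d)\big(q^{-1/2}-t(\theta)\big)}\le1,\tag{6}$$
*then $\theta\ge\theta_c$.*

Indeed, if $\nu>\sqrt q$, then (a) applies to all small $\theta>0$. If $\nu\le\sqrt q$, then (6) holds at $\theta=0$.

**Remark 3.3.** Bounded degrees are necessary for (i). Consider any sequence of graphs with uniformly integrable degrees and diverging maximum degree, and fix $\theta>0$. A star with $m$ leaves has $Q_{2j+1}=(\theta(\theta+m-1))^jA$ [4, Theorem 5.2], so $\rho\to\infty$. Let $V_D$ be the set of nodes that, together with all their neighbours, have degree at most $D$. The equation $L(\rho)x=0$ gives $(\rho-1)\|x|_{V_D}\|_2\le D$. For large $D$, the complement of $V_D$ is an arbitrarily small fraction of the nodes. Hence $nS(x)\to\infty$.

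## 4 Walk Sums on the Limiting Tree

Let $w$ be a function with
$$\sqrt q+\frac{d-1}{\sqrt q}\le w(d)\le3\Delta\qquad(1\le d\le\Delta).\tag{7}$$
Let $\kappa(v)\in(0,\infty]$ be the sum, over all walks $v=v_0,\dots,v_j$ in $T$ with $j\ge0$, of $\prod_{i=0}^jw(d_{v_i})^{-1}$. This Katz-type centrality satisfies
$$w(d_v)\kappa(v)=1+\sum_{u\sim v}\kappa(u).\tag{8}$$

A *branch* consists of a nonroot node and its descendants, with their degrees in $T$. Let $z$ be the sum above, restricted to walks that start at the top node of a branch and stay in the branch. Let $g$ be the part of $z$ due to closed walks. If the top node has degree $d$, then splitting walks at their visits to it gives
$$g=\Big(w(d)-\sum_{i=1}^{d-1}g_i\Big)^{-1},\qquad z=g\Big(1+\sum_{i=1}^{d-1}z_i\Big).\tag{9}$$
Here the $(g_i,z_i)$ are independent copies of $(g,z)$, independent of $d$.

The same recursion holds for branches truncated at finite depth, starting from $g=z=0$, and the truncated sums increase to the full ones. Induction on the depth, using (7), gives $g\le q^{-1/2}$. At the root,
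$$\kappa(o)=\frac{1+\sum_{i=1}^{d_o}z_i}{w(d_o)-\sum_{i=1}^{d_o}g_i},\tag{10}$$
and the denominator lies between $\sqrt q-1/\sqrt q$ and $3\Delta$.

The next estimate is used in both phases. It shows that a finite mean forces Gaussian tails.

**Theorem 4.1.** *If $w$ satisfies (7) and $m=\mathbb E\kappa(o)<\infty$, then*
$$\mathbb P(\kappa(o)>sm)\le Ce^{-cs^2}\qquad(s\ge0),$$
*where $c$ and $C$ depend only on $p$.*

*Proof.* All constants in this proof depend only on $p$. By (10), $m\ge1/(3\Delta)$ and $\mathbb Ez\le3\Delta m$. So $X=z/m$ satisfies
$$\mathbb EX\le3\Delta,\qquad X\le q^{-1/2}\Big(3\Delta+\sum_{i=1}^{d-1}X_i\Big),\tag{11}$$
and the same holds for the truncated sums.

Let $\varphi(s)=e^s-1-s$. We claim that, for some constant $B\ge1$,
$$\mathbb E\varphi(sX)\le Bs^2\qquad(0\le s\le1/B).$$
We use induction on the depth of truncation. Put $\xi_0=3\Delta s/\sqrt q$ and $\xi_i=sX_i/\sqrt q$. Then
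$$\varphi(sX)\le\varphi\Big(\sum_{i=0}^{d-1}\xi_i\Big)=\sum_i\varphi(\xi_i)+\sum_{|J|\ge2}\ \prod_{i\in J}(e^{\xi_i}-1).$$
For $i\ge1$, the induction hypothesis gives $\mathbb E(e^{\xi_i}-1)\le3\Delta s+Bs^2\le(3\Delta+1)s$. By independence,
$$\mathbb E\varphi(sX)\le(\nu/q)Bs^2+C_1s^2,$$
where $C_1$ does not depend on $B$. Since $\nu<q$, the choice $B=\max(1,C_1/(1-\nu/q))$ closes the induction. Thus $\mathbb Ee^{X/B}\le C$.

Iterating (11) $j$ times gives $X\le Cq^{j/2}+q^{-j/2}\Sigma$, where $\Sigma$ is stochastically dominated by a sum of $q^j$ independent copies of $X$. Chernoff's bound gives $\mathbb P(\Sigma>Cq^j)\le e^{-q^j}$. Hence $\mathbb P(X>Cq^{j/2})\le e^{-q^j}$ for all $j$, and (10) completes the proof. ∎

*Proof of Theorem 3.2.* (a) Let $Z_j$ be the number of nodes at distance $j$ from $o$. As $\nu>1$, the martingale $Z_j/\nu^j$, $j\ge1$, converges in $\mathcal H$ to a nonzero limit. Let $f$ be this limit, scaled to have unit norm. For $j\ge2$ we have $\mathcal AZ_j=Z_{j+1}+(d_o-1)Z_{j-1}$, so
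$$\mathcal Af=\nu f+(d_o-1)f/\nu .$$
Put $h=\langle f,(d_o-1)f\rangle$. Mass transport gives $\langle f,\mathcal Af\rangle\le\langle f,d_of\rangle$. This reads $\nu+h/\nu\le h+1$, so $h\ge\nu$. At $\lambda=\nu+\theta$,
$$\langle f,\mathcal L(\lambda)f\rangle=\lambda+\frac{\mu(h+\theta)}{\lambda}-\nu-\frac h\nu=(h-\nu)\Big(\frac\mu\lambda-\frac1\nu\Big)\le0 .$$
The hypothesis of (a) is equivalent to $\nu+\theta>\lambda_0$. By (1), it follows that $\langle f,\mathcal L(\lambda_0)f\rangle<0$.

(b) Take $w=a_{\lambda_0}+\eta$ with $0<\eta\le1$. By (9), $g\le\bar g(d):=(w(d)-(d-1)/\sqrt q)^{-1}$. Condition (6) gives $\sum_d\hat p_d(d-1)\bar g(d)<1$. Taking expectations in the truncated recursion shows that $\mathbb Ez<\infty$, so $\kappa$ is almost surely finite. For $f\in\mathcal H$ we have
$$2f(o)f(v)\le f(o)^2\frac{\kappa(v)}{\kappa(o)}+f(v)^2\frac{\kappa(o)}{\kappa(v)} .$$
Summing over $v\sim o$ and using mass transport and (8) gives $\langle f,\mathcal Af\rangle\le\langle f,w(d_o)f\rangle$. Now let $\eta\to0$. ∎

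For $\lambda\in[\lambda_*,\Delta]$ and $0\le\eta\le1$, write $\kappa_\eta$ for $\kappa(o)$ with $w=a_\lambda+\eta$, and put $u_j=\mathcal M(\lambda)^j1$. Summing over the diagonal steps of $\mathcal M(\lambda)$ gives
$$\kappa_\eta=\sum_{j\ge0}\frac{b^j}{(b+\eta)^{j+1}}\,u_j .\tag{12}$$
The spectrum of $\mathcal M(\lambda)$ lies in $[0,1]$. So for $\eta>0$ we have $\kappa_\eta=(\mathcal L(\lambda)+\eta)^{-1}1\in\mathcal H$ and $\mathbb E\kappa_\eta\le1/\eta$.

**Corollary 4.2.** *If $\theta>\theta_c$ and $\lambda=\lambda_0$, then $\mathbb P(\kappa_0>s)\le Ce^{-cs^2}$.*

*Proof.* By Theorem 4.1 and monotone convergence, it suffices to bound $\mathbb E\kappa_\eta$ uniformly in $\eta>0$. By (5),
$$\mathbb E[\kappa_\eta^2;\,d_o<\Delta]\le C\langle\kappa_\eta,\mathcal L(\lambda_0)\kappa_\eta\rangle\le C\,\mathbb E\kappa_\eta .$$
Let $r$ be the distance from $o$ to the nearest node of degree less than $\Delta$. By (8), the values of $\kappa_\eta$ at adjacent nodes differ by a factor of at most $3\Delta$. Mass transport therefore gives $\mathbb E[\kappa_\eta^2;\,r=j]\le C^{j+1}\mathbb E\kappa_\eta$. Also $\mathbb P(r\ge j)\le\hat p_\Delta^{\,q^{j-1}}$ for $j\ge2$. By the Cauchy–Schwarz inequality,
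$$\mathbb E\kappa_\eta\le\sum_{j\ge0}\big(C^{j+1}\,\mathbb P(r\ge j)\,\mathbb E\kappa_\eta\big)^{1/2}\le C(\mathbb E\kappa_\eta)^{1/2}.$$
Hence $\mathbb E\kappa_\eta\le C$. ∎

## 5 Spectral Limit

We first show that small sets cannot support growth rates above $\lambda_0$. The edge-orientation argument follows Hayes [16] and Dvořák and Mohar [14].

**Lemma 5.1.** *For each $\varepsilon>0$ there are $\beta,\gamma,c_1>0$ such that whp the following hold for all $\lambda\in[\lambda_0+\varepsilon,\Delta]$ and all unit vectors $\psi$.*

*(i) If $\psi$ has at most $\beta n$ nonzero entries, then $\psi^TL(\lambda)\psi\ge2\gamma$.*

*(ii) If $\psi^TL(\lambda)\psi\le\gamma$, then $\|\psi\|_1\ge c_1\sqrt n$.*

*Proof.* (i) Apply (R2) with a small $\varepsilon'$. By the fractional form of Hall's theorem, each edge inside the support of $\psi$ can be shared between its endpoints so that no node receives more than $1+\varepsilon'$ in total. If $u$ receives the share $\omega$ of the edge $uv$, we use
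$$2\psi_u\psi_v\le\omega\Big(\sqrt q\,\psi_u^2+\frac{\psi_v^2}{\sqrt q}\Big)+(1-\omega)\Big(\frac{\psi_u^2}{\sqrt q}+\sqrt q\,\psi_v^2\Big).$$
Summing over the edges gives
$$\psi^TA\psi\le\sum_u\Big(\sqrt q+\frac{d_u-1}{\sqrt q}+\varepsilon'\sqrt q\Big)\psi_u^2 .$$
The claim follows from (4) and (1) when $\varepsilon'$ is small enough.

(ii) Let $\psi'$ be $\psi$ with its $\lfloor\beta n\rfloor$ entries of largest modulus set to zero. Applying (i) to $\psi-\psi'$ gives
$$\gamma\ge2\gamma(1-\|\psi'\|_2^2)-3b\|\psi'\|_2,$$
so $\|\psi'\|_2\ge c$. On the other hand, $\|\psi'\|_2^2\le\|\psi'\|_\infty\|\psi\|_1\le\|\psi\|_1^2/(\beta n)$. ∎

**Lemma 5.2.** *Whp $\rho\ge\lambda_0-C/\ell^2$. Moreover, $\rho\to\lambda_*$ in probability.*

*Proof.* Let $r=\lfloor\ell/(2\log\Delta)\rfloor$. With probability $n^{-o(1)}$, all nodes of $T$ up to depth $r$ have degree $\Delta$. By (R1), whp $G$ contains a complete $q$-ary tree of depth $r$ whose nodes all have degree $\Delta$ in $G$. Let $\psi$ equal $q^{-j/2}\sin(\pi(j+1)/(r+2))$ at depth $j$ of this tree, and zero elsewhere. Then
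$$\psi^TA\psi\ge2\sqrt q\cos\Big(\frac\pi{r+2}\Big)\|\psi\|_2^2 .$$
So $\psi^TL(\lambda_0)\psi\le C\ell^{-2}\|\psi\|_2^2$, and the first claim follows from (1) and (2).

If $\lambda_0\le\lambda<\lambda_*$, then $\langle f,\mathcal L(\lambda)f\rangle<0$ for some bounded $f$ that depends on a ball of fixed radius, because such functions are dense in $\mathcal H$. Evaluating $f$ at the nodes of $G$ and using (R1) and (2) gives $\rho>\lambda$ whp. Together with the first claim, this proves the lower bound on $\rho$.

Finally, suppose that $\rho\ge\lambda_*+\varepsilon$, and let $M=M(\lambda_*)$. By (1), $Mx\ge(1+c\varepsilon)x$ entrywise. Lemma 5.1 then gives
$$\|M^j\mathbf 1\|_2\ge\mathbf 1^TM^jx\ge(1+c\varepsilon)^jc_1\sqrt n .$$
But for each fixed $j$, (R1) gives $n^{-1}\|M^j\mathbf 1\|_2^2\to\|\mathcal M(\lambda_*)^j1\|^2\le1$. Taking $j$ large shows that $\mathbb P(\rho\ge\lambda_*+\varepsilon)\to0$. ∎

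## 6 The Delocalized Phase

In this section $\theta<\theta_c$. Then $\lambda_*>\lambda_0$, and $\nu>\sqrt q>1$ by Theorem 3.2(b). We use Lemma 5.1 with $\varepsilon=(\lambda_*-\lambda_0)/2$, so that whp it applies at both $\lambda_*$ and $\rho$.

**Lemma 6.1.** *There is $\delta>0$ such that whp zero is a simple eigenvalue of $L(\rho)$ and all other eigenvalues exceed $\delta$.*

*Proof.* Write $L=L(\rho)$. By (R3) and Lemma 5.1(i), $L\succeq2\gamma I$ on every component except the largest. By the Perron–Frobenius theorem, $x$ is therefore unique and is positive on the largest component.

Suppose that $f\perp x$ is an eigenvector with eigenvalue at most $\delta\le\gamma$. Then $f$ is supported on the largest component and takes both signs. Its positive and negative parts satisfy $f_+^TLf_-\le0$, so $f_\pm^TLf_\pm\le\delta\|f_\pm\|_2^2$. Put $\psi=f_+/\|f_+\|_2$. Since $0\preceq L\preceq bI$, we have $\|L\psi\|_2^2\le b\delta$.

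For $0\le j\le J$, let
$$\tau_j=\frac{c_1(4\Delta)^{-j}}{2\sqrt n},\qquad V_j=\{v:\psi_v\ge\tau_j\}.$$
By Lemma 5.1(ii), each $V_j$ has at least $c_1^2n/4$ nodes. It also avoids the support of $f_-$, which has at least $c_1^2n$ nodes. By (R3), at least $c_2n$ edges leave each $V_j$, where $c_2>0$ does not depend on $J$ or $\delta$.

If an edge $uv$ leaves two of these sets, then $\psi_u\ge\tau_j$ and $\psi_v<\tau_{j+1}$ for some $j<J$. In that case
$$(L\psi)_v\le2\Delta\psi_v-\psi_u\le-\tau_J/2 .$$
There are at most $4\Delta b\delta/\tau_J^2=C_J\delta n$ such edges. Averaging over $j$ gives $c_2\le\Delta/J+C_J\delta$. This is false if we choose $J$ large and then $\delta$ small. ∎

*Proof of Theorem 3.1(i).* Write $M=M(\lambda_*)$, and use $u_j$ and $\kappa_\eta$ with $\lambda=\lambda_*$.

**Step 1: the limit $Y$.** Consider the spectral measure of $M(\rho)$ at the vector $\mathbf 1/\sqrt n$. Whp it is supported on $[0,1-\delta/b]\cup\{1\}$, and its mass at $1$ is $\|x\|_1^2/n\ge c_1^2$. By Lemma 5.2 and (R1), its moments converge to those of the spectral measure of $\mathcal M(\lambda_*)$ at the function $1$. The latter measure therefore has the same two properties. Hence there is a nonzero $Y\ge0$ with
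$$\mathcal L(\lambda_*)Y=0,\qquad\|u_j-Y\|_{L^2}\le(1-\delta/b)^j .$$

By (12), $\eta\kappa_\eta\to Y$ in $L^2$ as $\eta\to0$. Theorem 4.1 then gives $\mathbb P(Y>s\,\mathbb EY)\le Ce^{-cs^2}$, with constants that depend only on $p$. This proves the stated bound on $\mathbb EY^4/(\mathbb EY^2)^2$.

Equation (12) also gives $u_j\le C\kappa_{1/j}$, so $\|u_j\|_{L^8}\le Cj$. Interpolating between $L^2$ and $L^8$ shows that $u_j\to Y$ in $L^4$.

**Step 2: a local approximation to $x$.** Let $y=M^k\mathbf 1$, and note that $0\le y_v\le2^k$. By (R1) and Step 1, the empirical distribution of $y$ converges to the law of $Y$, as do its second and fourth moments. Also, whp,
$$n^{-1}\|L(\lambda_*)y\|_2^2\le b^2\|u_k-u_{k+1}\|_{L^2}^2+n^{-1/30}\le n^{-c}.$$
Put $\hat y=y/\|y\|_2$. By Lemma 6.1,
$$\|x-\hat y\|_2\le C\|L(\rho)\hat y\|_2\le C(n^{-c}+|\rho-\lambda_*|).$$
In particular, $x^T\hat y\to1$. Since $x,\hat y\ge0$ and $L(\rho)x=0$, (1) gives
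$$c|\rho-\lambda_*|\,x^T\hat y\le|x^T(L(\rho)-L(\lambda_*))\hat y|\le\|L(\lambda_*)\hat y\|_2 .$$
Therefore, whp,
$$|\rho-\lambda_*|+\|x-\hat y\|_2\le n^{-c}.\tag{13}$$

**Step 3: whp $\|y\|_\infty\le(\log n)^2$.** Fix $v$ and reveal its ball $H$ of radius $k$ by breadth-first search. At most $n^{1/100}$ half-edges are involved. Call a step a *collision* if the partner lies at a node already seen. By (R0), two collisions occur with probability $o(1/n)$. We may therefore assume that $H$ consists of the search tree $\tau$ and at most one further edge.

Let $\Gamma_H$ be the inverse of $\operatorname{diag}(a_{\lambda_*}(d_u)+1/k)-A_H$, where the degrees are those of $G$. Define $\Gamma_\tau$ in the same way. On the event of Lemma 5.1, both inverses exist, are entrywise nonnegative, and have norm at most $C$. Expanding as in (12) gives $y_v\le C(\Gamma_H\mathbf 1)_v$. The identity $\Gamma_H=\Gamma_\tau+\Gamma_H(A_H-A_\tau)\Gamma_\tau$ then yields
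$$y_v\le C\max_u(\Gamma_\tau\mathbf 1)_u .$$
Here $(\Gamma_\tau\mathbf 1)_u$ is the walk sum of section 4, restricted to $\tau$. Call $\tau$ *heavy* if one of these sums exceeds $(\log n)^{7/4}$.

Number the half-edges in order of discovery. Specify either that there is no collision, or which of the at most $n^{2/100}$ pairs of numbers collides. The search is then determined by the sequence of degrees $d_0,d_1,\dots$ that it finds. By (R0), each outcome has probability at most $2p_{d_0}\prod_{i\ge1}\hat p_{d_i}$, with an extra factor $2/n$ if there is a collision.

The product $p_{d_0}\prod_i\hat p_{d_i}$ is the probability of finding the same sequence when $T$ is searched in the same order, skipping the specified half-edges. When that happens, $T$ contains $\tau$ with the same degrees. So the probability of a heavy $\tau$ is at most
$$C\,\mathbb P\Big(\max_{\operatorname{dist}(o,u)\le k}\kappa_{1/k}(u)>(\log n)^{7/4}\Big)\le Cn^{1/100}e^{-c(\log n)^{3/2}}=o(1/n).$$
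Here we used mass transport, Theorem 4.1 and $\mathbb E\kappa_{1/k}\le k$. A union bound over $v$ completes this step.

**Step 4: conclusion.** Choose a constant integer $j$ with $\sqrt n(1-\delta/b)^{jk}\le1$ for large $n$. By Lemma 6.1,
$$\big\|M(\rho)^{jk}\mathbf 1-\|x\|_1\,x\big\|_2\le1 .$$
By (13), $M(\rho)\le(1+n^{-c})M$ entrywise. By Step 3, the row sums of $M^k$ are at most $(\log n)^2$. So $\|M(\rho)^{jk}\mathbf 1\|_\infty\le2(\log n)^{2j}$. As $\|x\|_1\ge c_1\sqrt n$, the bound on $\|x\|_\infty$ follows. Finally,
$$n\|x-\hat y\|_4^4\le n\|x-\hat y\|_\infty^2\|x-\hat y\|_2^2\le(\log n)^Cn^{-2c}\to0 .$$
The limits found for $y$ in Step 2 therefore give the stated limits for $x$. ∎

We can now describe the effect of hanging trees. For $\theta=1$, the recursion below is the cavity recursion of [18, 22].

**Corollary 6.2.** *Let $\theta<\theta_c$, and define $g$ with $w=a_{\lambda_*}$. Each branch carries a number $h\ge0$, determined by the branch, such that $h=g\sum_{i=1}^{d-1}h_i$ and*
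$$Y=\frac{\sum_{i=1}^{d_o}h_i}{\lambda_*-\mu^2/\lambda_*-\sum_{i=1}^{d_o}(g_i-\mu/\lambda_*)} .$$
*Every finite branch has $h=0$ and $g-\mu/\lambda_*\ge\theta(1-\mu^2/\lambda_*^2)/a_{\lambda_*}(1)>0$.*

*Proof.* Let $v$ be a child of $o$. Splitting walks from $v$ at their first visit to $o$ gives $\kappa_\eta(v)=z_\eta+g_\eta\kappa_\eta(o)$. Hence $\eta z_\eta$ converges in $L^2$ to $h=Y(v)-gY(o)$. The two identities follow on passing to the limit in (9) and (10).

On a finite branch $z_\eta$ stays bounded, so $h=0$. Since $a_\lambda(d)=a_\lambda(1)+(d-1)\mu/\lambda$, induction from the leaves using (3) and (9) gives $g\ge1/a_{\lambda_*}(1)$. ∎

Thus each finite branch lowers the denominator by at least a fixed amount and leaves the numerator unchanged. This is the sense in which aim **b** is met.

## 7 The Localized Phase

In this section $\theta>\theta_c$. We use walk sums to identify the regions that can hold the eigenvector, in the spirit of the landscape function of Filoche and Mayboroda [15]. There may be very many such regions. To show that only a few are occupied, we prove that adding one leaf to an occupied region would raise $\rho$, and that this can happen at only a few nodes.

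Call a node $v$ with $d_v<\Delta$ *$s$-pivotal* if there is a set $W\ni v$, with $|W|\le s$, such that attaching a new leaf at $v$ to the induced subgraph $G[W]$ gives a graph $H$ with $\rho(H)>\rho(G)$.

**Lemma 7.1.** *For $1\le s\le\sqrt n$, the expected number of $s$-pivotal nodes is at most $Cs$.*

*Proof.* Let $\mathcal G$ be the set of graphs from which $G$ is drawn. For each $G'\in\mathcal G$, fix a subgraph $H^*(G')$ that maximizes $\rho$ among its subgraphs with at most $s+1$ nodes.

Let $v$ be $s$-pivotal in $G$, and fix a corresponding set $W$. There are at least $p_\Delta n/2$ nodes $v'$ of degree $\Delta$ at distance at least $3$ from $W$. For each such $v'$, move the edges to its $\Delta-d_v$ lowest-numbered neighbours from $v'$ to $v$. This exchanges the degrees of $v$ and $v'$, and produces a graph $G'\in\mathcal G$.

The graph $G'$ contains $G[W]$ with a leaf attached at $v$. So $\rho(H^*(G'))>\rho(G)$, and $H^*(G')$ is not a subgraph of $G$. It must contain a moved edge, and hence it contains $v$.

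Given $G'$, there are therefore at most $s+1$ choices for $v$, at most $n$ for $v'$, and at most $2^\Delta$ for the moved edges. These choices determine $G$. Counting the triples $(G,v,v')$ in two ways gives
$$\frac{p_\Delta n}{2}\sum_{G\in\mathcal G}\#\{s\text{-pivotal nodes of }G\}\le(s+1)\,n\,2^\Delta|\mathcal G|,$$
which is the claim. ∎

Now put $K=\lceil\ell\rceil$ and $R=\lceil\ell^{7/4}\rceil$, and let
$$\Omega=\{v:\ (M(\lambda_0)^j\mathbf 1)_v>1/2\ \text{ for all }1\le j\le K\}.$$
Whether $v\in\Omega$ depends only on the ball of radius $K$ about $v$. Link two points of $\Omega$ when their distance in $G$ is at most $R$, and call the resulting connected classes *clusters*.

**Lemma 7.2.** *Whp every cluster has at most $(\log n)^C$ points.*

*Proof.* In $T$, the event $o\in\Omega$ implies $\kappa_0\ge K/(2b)$, by (12). By Corollary 4.2, it has probability at most $Ce^{-cK^2}$.

Let $J=\lceil\log n\rceil$, and suppose that a cluster has at least $J\Delta^{2K+1}$ points. Choose a maximal subset of it whose mutual distances exceed $2K$. This subset has at least $J$ points and is connected by steps of length at most $R+4K\le2R$. The balls of radius $K$ about its points are disjoint.

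Start with one of these balls. Repeatedly add a nearest remaining ball, together with a shortest path to it from the structure built so far. Stop at $J$ balls. Each of the $J-1$ paths has length at most $2R$ and uses no edge of the balls or of the earlier paths.

We bound the expected number of such structures. There are at most $n^J$ ordered choices of centres. Reveal their balls in turn. By (R0), given the earlier balls, the next ball is disjoint from them and has its centre in $\Omega$ with probability at most $Ce^{-cK^2}+n^{-1/8}\le Ce^{-cK^2}$.

Next reveal the paths in turn. A path of length $j\le2R$ from the current structure to the next ball can be specified in at most $e^{CR}(n\Delta^2)^{j-1}$ ways. Each is present with conditional probability at most $(2/n)^j$. So the expected number of structures is at most
$$n^J\big(Ce^{-cK^2}\big)^J\big(e^{CR}/n\big)^{J-1}.$$
This tends to zero, because $R=o(K^2)$ and $J\ge\log n$. ∎

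*Proof of Theorem 3.1(ii).* We work on the events of (R4), Lemma 5.2 and Lemma 7.2. Write $L=L(\rho)$, let $U$ be the complement of $\Omega$, and use subscripts for submatrices.

**Step 1: eliminating $U$.** Since $\rho\ge\lambda_0-C/\ell^2$, we have $M(\rho)\le(1+C/\ell^2)M(\lambda_0)$ entrywise. Put $P=M(\rho)_{UU}$. For large $n$, every $v\in U$ then has an index $j\in[1,K]$ with $(P^j\mathbf 1)_v\le2/3$.

Evaluating a Perron vector of $P$ at its largest entry shows that $P$ has spectral radius at most $(2/3)^{1/K}$. So $f=\sum_{i\ge0}P^i\mathbf 1$ is finite. With $j$ chosen for $v$ as above,
$$f_v=\sum_{i<j}(P^i\mathbf 1)_v+(P^jf)_v\le2^K+\tfrac23\|f\|_\infty .$$
Consequently,
$$L_{UU}\succeq(c/K)I,\qquad L_{UU}^{-1}\ge0\text{ entrywise},\qquad\|L_{UU}^{-1}\mathbf 1\|_\infty\le2^K.\tag{14}$$

For a vector $\phi$ on $\Omega$, let $E\phi$ be its extension to all nodes by $L_{UU}^{-1}A_{U\Omega}\phi$ on $U$. The map $E$ preserves nonnegativity. By (14) and symmetry,
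$$\|E\phi\|_1\le C2^K\|\phi\|_1,\qquad\|E\phi\|_2\le CK\|\phi\|_2 .\tag{15}$$
We have $(E\phi)^TL(E\phi)=\phi^TF\phi$, where
$$F=L_{\Omega\Omega}-A_{\Omega U}L_{UU}^{-1}A_{U\Omega}\succeq0 .$$
Also $x=Ex_\Omega$ and $Fx_\Omega=0$.

**Step 2: decoupling the clusters.** We use Chebyshev approximation as in Demko, Moss and Smith [12]. On $[c/K,b]$, the function $1/s$ is within $CK\exp(-cR/\sqrt K)$ of a polynomial of degree at most $R-2$. Replace $L_{UU}^{-1}$ in $F$ by this polynomial in $L_{UU}$. The resulting matrix $F_0$ has no entries between distinct clusters.

Put $\varepsilon_n=\exp(-\ell^{6/5})$, which is eventually smaller than every negative power of $\log n$. Since $R/\sqrt K\sim\ell^{5/4}$, we have $\|F-F_0\|\le\varepsilon_n^2$ for large $n$.

For a cluster $\mathcal C$, let $x_{\mathcal C}$ be the vector on $\Omega$ that equals $x$ on $\mathcal C$ and vanishes elsewhere. Then
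$$\sum_{\mathcal C}x_{\mathcal C}^TFx_{\mathcal C}\le x_\Omega^TF_0x_\Omega+\varepsilon_n^2\le2\varepsilon_n^2 .$$
Call $\mathcal C$ *active* if $x_{\mathcal C}^TFx_{\mathcal C}<\varepsilon_n\|x_{\mathcal C}\|_2^2$. Since $F\succeq0$,
$$\sum_{\mathcal C\text{ inactive}}\|x_{\mathcal C}\|_2^2\le2\varepsilon_n.\tag{16}$$

**Step 3: each active cluster yields a pivotal node.** Let $\mathcal C$ be active, and put $\psi=Ex_{\mathcal C}/\|x_{\mathcal C}\|_2$. If $u\sim v$ and $v\in U\cup\mathcal C$, then $\psi_u\le2\Delta\psi_v$. For $v\in U$, this holds because $(L\psi)_v=0$. For $v\in\mathcal C$, it holds because $Lx=0$ and $Ex_{\mathcal C}\le x$, with equality at $v$.

Start at the largest entry of $x_{\mathcal C}$. By (R4), a path of length at most $C\ell<R/2$ leads from there to a node $v$ with $d_v<\Delta$. This path meets no other cluster. By Lemma 7.2 and (15), there is a deterministic $N=(\log n)^C$ such that
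$$\psi_v\ge1/N,\qquad\|\psi\|_1\le N,\qquad\psi^TL\psi<\varepsilon_n .$$

Let $W=\{u:\psi_u\ge N^{-4}\}$. Then $v\in W$ and $|W|\le N^5$. The part of $\psi$ outside $W$ has squared norm at most $N^{-3}$. As $0\preceq L\preceq bI$, the restriction $\psi_W$ satisfies
$$\psi_W^TL\psi_W\le2\varepsilon_n+2bN^{-3}=o(\psi_v^2).$$

Let $H$ be $G[W]$ with a leaf attached at $v$, and extend $\psi_W$ by the value $\psi_v/a_\rho(1)$ at the leaf. We evaluate on this vector the quadratic form of the matrix $L(\rho)$ belonging to $H$. Replacing the degrees of $G$ by those of $G[W]$ does not increase the form. Attaching the leaf then changes it by
$$\Big(\frac\mu\rho-\frac1{a_\rho(1)}\Big)\psi_v^2\le-c\,\psi_v^2,$$
by (3). The form is therefore negative, and (2) gives $\rho(H)>\rho$. So $v$ is $N^5$-pivotal. Distinct clusters give distinct nodes $v$, since each $v$ lies within $R/2$ of its cluster.

**Step 4: conclusion.** By Lemma 7.1 and Markov's inequality, whp at most $N^5\log n$ nodes are $N^5$-pivotal. This bounds the number of active clusters, for every choice of $x$.

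Let $x'=\sum_{\mathcal C\text{ active}}Ex_{\mathcal C}$. By (15) and (16), $\|x-x'\|_2\le CK\sqrt{\varepsilon_n}\to0$. By (15) and Lemma 7.2, $\|x'\|_1\le N_1$ for some $N_1=(\log n)^C$. At most $N_1^3$ entries of $x'$ exceed $N_1^{-2}$, and the other entries have squared norm at most $1/N_1$. Those $N_1^3$ or fewer nodes therefore carry $1-o(1)$ of $\sum_vx_v^2$. The bound on $S(x)$ follows from the Cauchy–Schwarz inequality. ∎

## 8 Examples

**A case where downweighting succeeds.** Take $p_1=0.40$, $p_7=0.59$ and $p_{17}=0.01$, so that two nodes in five are leaves. The mean degree is $4.7$. We have $q=16$ and $\nu=27.5/4.7$, so $\sigma=\nu-4>1.85$.

Since $0.3(15-2\sigma)<3.39<\sigma^2$, Theorem 3.2(a) applies at $\theta=0.3$. At $\theta=0.78$ we have $t(\theta)<0.03$, so the sum in (6) is less than
$$\frac{24.78}{4.7\times6.2}+\frac{2.72}{4.7\times4}<0.996 .$$
Hence
$$0.3<\theta_c\le0.78 .$$
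On these graphs classical eigenvector centrality localizes, while every fixed $\theta\in(0,0.3]$ meets both aims.

**A case where it cannot succeed.** Let $p$ be the Poisson law with parameter $m$, conditioned on $\{1,\dots,\Delta\}$. Then $\nu<m$. If $\Delta\ge1+m^2$, Theorem 3.1 gives localization for every fixed $\theta\in(0,1]$. So capping the degrees at such a level does not prevent localization, however small $p_\Delta$ may be.

## 9 Discussion

On random graphs with a given bounded, nonconstant degree distribution, two numbers decide whether a fixed positive backtracking weight can avoid localization. They are the maximum degree and the mean excess degree. When $\Delta<1+\nu^2$, Theorem 3.2(a) gives an explicit safe range of $\theta$ in terms of the same two numbers.

The results are asymptotic. The regular subtrees used in Lemma 5.2 have depth of order $\log\log n$, so the localized phase may become visible only at extremely large $n$, especially when $p_\Delta$ is small.

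Several questions remain. We have not determined the behaviour of $x$ at $\theta=\theta_c$. We have not optimized the powers of $\log n$, or shown that the localized vector occupies a single cluster. Finally, our proofs use the symmetry of $L(\lambda)$, so the directed networks of [4] will need a different argument.

## Appendix A: Random Graph Results

**Proof of Lemma 2.1.** We work in the pairing model.

(R1) Reveal the balls of radius $k+1$ about two independent uniform nodes. This takes at most $n^{1/100}$ steps. By (R0), the balls can be coupled with those of two independent copies of $T$, with failure probability at most $n^{-1/8}$. Hence
$$\mathbb E\Big(n^{-1}\sum_vF_n(v)-\mathbb EF_n(o)\Big)^2\le Cn^{2/100-1/8}.$$
Markov's inequality gives the claim.

(R2) Let $s\le n/(2\Delta)$ and $j=\lfloor\varepsilon s\rfloor+1$. A set of $s$ nodes can span $s+j$ edges only if $2(s+j)\le\Delta s$. The expected number of sets that do so is at most
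$$\binom ns2^{\Delta s}(\Delta s)^{s+j}(2/n)^{s+j}\le C^s(s/n)^j\le(C^{1/\varepsilon}s/n)^j .$$
Choose $\beta\le1/(2\Delta)$ with $C^{1/\varepsilon}\beta\le1/2$. For $s\le\beta n$, each term is at most $2^{-\varepsilon s}$, and for fixed $s$ it tends to zero. So the sum over $s$ tends to zero.

(R3) We use the following result of Bollobás and Riordan [9, Theorems 2 and 14]. If $\nu>1$, there is $\zeta>0$ with the following property. For every $\varepsilon'>0$ there is $\delta>0$ such that, whenever $n>1/\delta$ and $\sum_dd\,|n_d/n-p_d|<\delta$, with probability at least $1-2e^{-\delta n}$ the largest component of the pairing has size within $\varepsilon'n$ of $\zeta n$, and the second largest has fewer than $\varepsilon'n$ nodes.

Take $\varepsilon'=\min(\varepsilon,\zeta)/3$. Condition on a given set of at most $2\beta n$ half-edges being paired among themselves. The remaining half-edges are paired uniformly, and for small $\beta$ their degree sequence meets the condition above. For small $\beta$, there are also at most $e^{\delta n/2}$ such sets. So whp, after deleting any $\beta n$ or fewer edges, a component of size greater than $(\zeta-\varepsilon')n$ remains.

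Deleting the edges cut by a partition as in (R3) leaves only components of size at most $\max(\zeta+\varepsilon'-\varepsilon,\varepsilon')\,n\le(\zeta-\varepsilon')n$. Such a partition must therefore cut more than $\beta n$ edges.

(R4) Suppose that all nodes within distance $C\ell$ of $v$ have degree $\Delta$, and let $B_j$ be the set of nodes within distance $j$ of $v$. For $j<C\ell$, the set $B_{j+1}$ spans at least $3|B_j|/2$ edges. By (R2) with $\varepsilon=1/4$, this gives $|B_{j+1}|\ge\frac65|B_j|$. So, for any $C'$ and suitable $C$, the first $\lceil C'\log n\rceil$ new nodes found by a breadth-first search from $v$ all have degree $\Delta$. By (R0), this has probability at most $((1+\hat p_\Delta)/2)^{C'\log n}$, which is $o(1/n)$ for large $C'$. ∎
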